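# Oracle Inequalities for Retrained K-Fold Cross-Validation with Seminorm and Quadratic Penalties

Claude

*Autonomous unpublished manuscript*

## 1 K-Fold Cross-Validation

The dataset $D$ consists of $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$. The errors are independent and satisfy $Ee^{u\epsilon_i}\le e^{u^2\sigma^2/2}$ for all real $u$. Split $D$ into $K\ge2$ folds $D_k$ of sizes $n_k$, with $\max n_k\le 2\min n_k$, and put $D_{-k}=D\setminus D_k$. The covariates and folds are otherwise arbitrary. If they are random, we condition on them.

For $T\subseteq D$, write $\langle g,h\rangle_T=|T|^{-1}\sum_{i\in T}g(x_i)h(x_i)$, with associated norm $\|\cdot\|_T$. The subscripts $k$ and $-k$ stand for $D_k$ and $D_{-k}$.

Let $\mathcal G$ be a vector space of functions, which need not contain $g^*$. Let $P:\mathcal G\to[0,\infty)$ be convex with $P(0)=0$, and define

$$\hat g_\lambda(\cdot|T)\in\arg\min_{g\in\mathcal G}F_T(g),\qquad F_T(g)=\tfrac12\|y-g\|_T^2+\lambda P(g).$$

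Abbreviate $\hat g_\lambda=\hat g_\lambda(\cdot|D)$ and $\hat g^{-k}_\lambda=\hat g_\lambda(\cdot|D_{-k})$. The out-of-fold prediction $\tilde g_\lambda$ is the vector that equals $\hat g_\lambda^{-k}$ on each $D_k$. Given a nonrandom set $\Lambda$ with $\lambda_{min}=\inf\Lambda>0$, cross-validation selects

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-\tilde g_\lambda\|_D^2$$

and returns the retrained model $\hat g_{\hat\lambda}$. We assume that these minimizers exist, that ties in a fit are broken using only its training responses, and that all quantities are measurable. The out-of-fold error is

$$\mathcal E(\lambda)=\|\tilde g_\lambda-g^*\|_D\le\sum_k\|\hat g_\lambda^{-k}-g^*\|_k .$$

The note [0] considers a smooth penalty, an added ridge term and a polynomial range of $\lambda$. For a comparison value $\tilde\lambda\in\Lambda$, it concludes that

$$\|\hat g_{\hat\lambda}-g^*\|_D\le O_P\big(\sqrt{\log n/n}\big)+\sum_k\|\hat g_{\tilde\lambda}^{-k}-g^*\|_k. \tag{1}$$

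Its symmetrization step exchanges a training fold with a validation fold, although the fit depends on the former. In fact (1) is false in general (Section 2.2). We prove a corrected inequality for every seminorm, with no smoothness or ridge term. It needs a lower bound on $\lambda_{min}$ and one extra term, and we show that neither can be dropped. For quadratic penalties we recover (1) under explicit conditions.

The cost of searching over $\Lambda$, at confidence level $1-e^{-t}$, is

$$\delta=\sigma\sqrt{K(\ell+t)/n}.$$

Here $\ell$ is defined in either of two cases:

- **(a)** $\Lambda$ is finite, and $\ell=\log(2K|\Lambda|)$.
- **(b)** $\|h\|_k\le M\|h\|_{-k}$ for some $M\ge1$, all $k$ and all $h\in\mathcal G$, and $\ell=\log\{2nM(1+\|y\|_D/\sigma)\}$.

The hypotheses of [0] give (b) with $M$ polynomial in $n$. For $\kappa\ge1$, define the threshold and the approximation error by

$$\lambda_0(\kappa)=\inf\big\{\lambda\ge0:\ \langle\epsilon,h\rangle_{-k}\le\lambda P(h)\text{ for all }k\text{ and all }h\in\mathcal G\text{ with }\|h\|_{-k}>\kappa\|h\|_k\big\},$$

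$$\mathcal A(\lambda)^2=\inf_{f\in\mathcal G}\big\{\|f-g^*\|_D^2+\lambda P(f)\big\}.$$

The threshold does not depend on $g^*$. It measures the noise only along functions that a validation fold fails to see.

**Theorem 1.** *Let $P$ be a seminorm and assume (a) or (b). Fix $\tilde\lambda\in\Lambda$ and $t>0$. With probability at least $1-e^{-t}$, for every $\kappa\ge1$ such that $\lambda_{min}\ge\lambda_0(\kappa)$,*

$$\|\hat g_{\hat\lambda}-g^*\|_D\lesssim\kappa\big\{\delta+\mathcal E(\tilde\lambda)+\mathcal A(\tilde\lambda)\big\}.$$

(The closest general results concern other estimators. Lecué and Mitchell [10] and Feng and Simon [7] treat the average of the $K$ fold models, and retraining in [10] needs further regularity assumptions. Chaudhuri and Chatterjee [4], following Chatterjee and Jafarov [3], change the rule for choosing $\hat\lambda$. Their Section 2.3 leaves a general analysis of the ordinary rule open. Chetverikov, Liao and Chernozhukov [5] analyze the ordinary rule for the Lasso. Their sparse rates are not implied by Theorem 1.)

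**Proposition 2.** *There are sequences of problems with norm penalties that have the following properties.*

1. *Fix $K\ge2$ and $\eta\in(0,1)$. With probability tending to one, $\lambda_{min}=(1-\eta)\lambda_0(\kappa)$ for every $\kappa$, and $\|\hat g_{\hat\lambda}-g^*\|_D\ge\eta/3$. Yet $\delta+\mathcal E(\tilde\lambda)+\mathcal A(\tilde\lambda)+\|\hat g_{\tilde\lambda}-g^*\|_D=o_P(1)$.*
2. *Here $K=2$, $M=1$ and $\lambda_0(1)=0$. Both $\mathcal E(\tilde\lambda)$ and $\inf_{\Lambda}\|\hat g_\lambda-g^*\|_D$ are $O_P(n^{-1/2})$. Yet $\|\hat g_{\hat\lambda}-g^*\|_D\gtrsim n^{-1/4}\gtrsim\mathcal A(\tilde\lambda)$ with probability tending to one.*

So, over all seminorms and designs, the threshold cannot be lowered by any constant factor, and $\mathcal A$ cannot be removed.

The remaining results use a sampling inequality. For a seminorm $p$ and numbers $\kappa\ge1$ and $\rho>0$, it states that

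$$\|h\|_D\le\kappa\|h\|_k+\rho\,p(h)\qquad\text{for all }k\text{ and all }h\in\mathcal G. \tag{2}$$

**Theorem 3.** *Let $P=p^2/2$, where $p(h)^2=Q(h,h)$ for a symmetric positive semidefinite bilinear form $Q$. Assume (2). Let $\Lambda$ be any set with $\lambda_{min}>0$, and compute $\ell$ by the formula in (b) with $M=2K(\kappa+\rho/\sqrt{\lambda_{min}})$. With probability at least $1-e^{-t}$, for all $\tilde\lambda\in\Lambda$ and $f\in\mathcal G$,*

$$\|\hat g_{\hat\lambda}-g^*\|_D\lesssim\kappa\big\{\delta+\mathcal E(\tilde\lambda)+\|f-g^*\|_D\big\}+\rho\,p(f)+\frac{\rho^2\|y-f\|_D}{\lambda_{min}} .$$

(Han and Xu [9] analyze $K$-fold cross-validation for ridge regression with a random design and dimension proportional to $n$.)

**Corollary 4.** *Let $P$ be a seminorm that satisfies (2) with $p=P$ and $\rho\le1$. Suppose $\{P\le1\}$ has $\|\cdot\|_D$-entropy at most $L\gamma^{-\alpha}$ at each scale $\gamma\le1$, where $L\ge1$ and $0<\alpha<2$. For $t\ge1$ and a suitable constant $c=c(\alpha,K)$, put*

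$$s=\sigma\sqrt{(L+t)/n},\qquad \lambda(r)=c\,s\,r^{1-\alpha/2}.$$

*Let $\Lambda$ be finite with $\lambda_{min}\ge\lambda(\rho)$. Fix $r\in(0,1]$ and $f\in\mathcal G$ such that $\Lambda$ meets $[\lambda(r)/2,\lambda(r)]$ and $\|f-g^*\|_D+rP(f)\le sr^{-\alpha/2}$. Then, with probability at least $1-2e^{-t}$,*

$$\|\hat g_{\hat\lambda}-g^*\|_D+\rho P(\hat g_{\hat\lambda}-f)\le C(\alpha,K,\kappa)\,(sr^{-\alpha/2}+\delta).$$

(The first term on the right is the usual rate for a theoretically tuned penalty; see van de Geer [12].)

**Corollary 5.** *Fix $K$, $\sigma$ and $g^*$. Let the covariates be i.i.d. from a law $\mu$ on $[0,1]^d$, with folds chosen independently of the data. In parts 1 and 2, take $\Lambda=\{2^j\lambda_{min}:j=0,1,\dots\}\cap(0,1]$. The rates there hold for $\hat g_{\hat\lambda}-g^*$ in both $\|\cdot\|_D$ and $L_2(\mu)$. In parts 2 and 3, assume that $\mu$ has a density bounded away from $0$ and $\infty$.*

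1. ***Hardy–Krause variation.** Let $\mathcal G$ consist of the functions $g(x)=\int1\{x\ge v\}\,d\mathfrak m(v)$, where $\mathfrak m$ is a finite signed measure on $[0,1]^d$. Let $P(g)=\|\mathfrak m\|_{TV}$ and $\lambda_{min}=n^{-3/4}(\log n)^{2d+1}$. For any $\mu$ and any $g^*\in\mathcal G$, the error is $O_P(n^{-1/3}(\log n)^{(2d+1)/3})$.*
2. ***Sobolev norms.** Let $P$ be the norm of $\mathcal G=W^{m,q}$, where $1<q\le\infty$ and the integer $m$ exceeds $d/\min(q,2)$. Put $\tau=m/d-(1/q-1/2)_+$ and $\lambda_{min}=n^{-1/2}(\log n/n)^{\tau(1-d/(2m))}\log n$. If $g^*\in\mathcal G$, the error is $O_P(n^{-m/(2m+d)})$. If $q\ge2$ and $g^*$ is Hölder of any order $\beta\in(0,m]$, the error is $O_P(n^{-\beta/(2\beta+d)})$.*
3. ***Smoothing splines.** Let $P=\frac12|\cdot|_{m,2}^2$ on $\mathcal G=W^{m,2}$, with integer $m>d/2$ and $g^*\in\mathcal G$. For any $\Lambda$ with $\lambda_{min}\ge\sqrt n(\log n/n)^{2m/d}$, and with $C$ independent of $n$,*
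$$\|\hat g_{\hat\lambda}-g^*\|_D\le C\inf_{\lambda\in\Lambda}\mathcal E(\lambda)+O_P\big(\sqrt{\log n/n}\big).$$

In each case the search may extend polynomially below the rate-optimal $\lambda$.

(With theoretical tuning, the rate in part 1 is known up to logarithms [6]. García Meixide et al. [8] give validation guarantees for related estimators and point out that the full-sample refit is a different estimator.)

### Notation

We write $a\lesssim b$ when $a\le Cb$. The constant $C$ is absolute unless stated otherwise. The Sobolev seminorm of order $m$ is $|\cdot|_{m,q}$.

Put $\pi_k=n_k/n$ and $\omega_k=(1-\pi_k)/(K-1)$. Since $1/(2K-1)\le\pi_k\le2/(K+1)$,

$$\sum_k\omega_k=1,\qquad\sum_k\omega_k\langle\cdot,\cdot\rangle_{-k}=\langle\cdot,\cdot\rangle_D,\qquad\|\cdot\|_{-k}\le\sqrt3\|\cdot\|_D,$$

$$\omega_k\le2\pi_k,\qquad \pi_k/3\le\pi_k(1-\pi_k)\le2\omega_k .$$

Applying (2) to a fold other than $D_k$ gives

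$$\|h\|_k\le2K\{\kappa\|h\|_{-k}+\rho\,p(h)\}. \tag{3}$$

## 2 Proof

The proof of Theorem 1 treats small and large values of $\hat\lambda$ differently.

When $\hat\lambda$ is small, the error comes from fitted noise. The retrained model fits no more noise than the fold models do on average. Above the threshold, the noise they fit shows up in the validation error.

When $\hat\lambda$ is large, the training error cannot be small. The gap between validation error and training error then bounds the distance from the retrained model to the out-of-fold predictions.

Choose a nonrandom $f\in\mathcal G$ with $\|f-g^*\|_D^2+\tilde\lambda P(f)\le\mathcal A(\tilde\lambda)^2+\sigma^2/n$. Put

$$b=g^*-f,\qquad z=y-f=\epsilon+b,\qquad B=\delta+\mathcal E(\tilde\lambda)+\mathcal A(\tilde\lambda).$$

Then $\|b\|_D^2+\tilde\lambda P(f)\le B^2$. We work on the event of Lemma 3.

**Step 1: The out-of-fold error.**

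Expand $\|y-\tilde g_{\hat\lambda}\|_D^2\le\|y-\tilde g_{\tilde\lambda}\|_D^2$ and apply Lemma 3. This gives

$$\mathcal E(\hat\lambda)^2-\mathcal E(\tilde\lambda)^2\lesssim\delta\{\mathcal E(\hat\lambda)+\mathcal E(\tilde\lambda)\}+\delta^2 .$$

Hence

$$\mathcal E(\hat\lambda)\le\mathcal E(\tilde\lambda)+C\delta. \tag{4}$$

**Step 2: Fitted noise is visible.**

Let $\lambda\in\Lambda$, so that $\lambda\ge\lambda_0(\kappa)$, and put $h_k=\hat g_\lambda^{-k}-f$. Suppose first that $\|h_k\|_{-k}>\kappa\|h_k\|_k$. Then $\langle\epsilon,h_k\rangle_{-k}\le\lambda P(h_k)$, so Lemma 2(i) gives

$$\|h_k\|_{-k}^2\le\|b\|_{-k}\|h_k\|_{-k}+2\lambda P(f).$$

Otherwise $\|h_k\|_{-k}\le\kappa\|h_k\|_k$. In both cases,

$$\|h_k\|_{-k}^2\le\kappa^2\|h_k\|_k^2+\|b\|_{-k}^2+4\lambda P(f).$$

Let $\nu_T$ be the noise barrier defined in Lemma 2. Average the last display with weights $\omega_k\le 2\pi_k$ and use Lemma 2(ii):

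$$\sum_k\omega_k\nu_{-k}(\lambda)^2\le2\kappa^2\{\mathcal E(\lambda)+\|b\|_D\}^2+\|b\|_D^2+4\lambda P(f). \tag{5}$$

**Step 3: Proof of Theorem 1.**

Suppose $\hat\lambda\le2\tilde\lambda$. Lemma 2(ii) and (iii), followed by (5) and (4), give

$$\|\hat g_{\hat\lambda}-f\|_D^2\le\sum_k\omega_k\nu_{-k}(\hat\lambda)^2+8\tilde\lambda P(f)\lesssim\kappa^2B^2 .$$

Since $\|f-g^*\|_D\le B$, the theorem holds in this case.

Suppose $\hat\lambda>2\tilde\lambda$. Note that

$$\sum_k\pi_k(1-\pi_k)(\|z\|_k^2-\|z\|_{-k}^2)=(K-1)\sum_k\omega_k(\|z\|_D^2-\|z\|_{-k}^2)=0 .$$

Subtracting this from the right side of Lemma 1 yields

$$\begin{aligned}
\tfrac13\|\hat g_{\hat\lambda}-\tilde g_{\hat\lambda}\|_D^2\le{}&\sum_k\pi_k(1-\pi_k)\big(\|y-\hat g_{\hat\lambda}^{-k}\|_k^2-\|z\|_k^2\big)\\
&+\sum_k\pi_k(1-\pi_k)\big(\|z\|_{-k}^2-\|y-\hat g_{\hat\lambda}^{-k}\|_{-k}^2\big).
\end{aligned}$$

With $v=\tilde g_{\hat\lambda}-g^*$, the $k$th difference in the first sum is at most $\|v\|_k^2+2|\langle\epsilon,v\rangle_k|+2|\langle\epsilon,b\rangle_k|$. By Lemma 3 and (4), the first sum is $\lesssim B^2$.

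By Lemma 2(iv) and (5), the second sum is at most

$$4\sum_k\omega_k\nu_{-k}(\tilde\lambda)^2+16\tilde\lambda P(f)\lesssim\kappa^2B^2.$$

The triangle inequality and (4) complete the proof. ∎

**Step 4: Proof of Theorem 3.**

By (3) and Lemma 0, the path condition (9) of Lemma 3 holds with the stated $M$. So, with probability at least $1-e^{-t}$, (4) holds for all $\tilde\lambda\in\Lambda$.

Now let $f\in\mathcal G$ be arbitrary, and put $z=y-f$, $\lambda=\hat\lambda$ and $h_k=\hat g_\lambda^{-k}-f$. The normal equations are

$$\langle y-\hat g_\lambda(\cdot|T),u\rangle_T=\lambda Q(\hat g_\lambda(\cdot|T),u)\qquad\text{for all }u\in\mathcal G.$$

Let $\xi=\sum_k\omega_k\hat g_\lambda^{-k}$ and take $u=\hat g_\lambda-\xi$. Subtract the weighted average of the fold equations from the equation for $D$:

$$\sum_k\omega_k\langle h_k,u\rangle_{-k}-\langle u+\xi-f,u\rangle_D=\lambda p(u)^2\ge0 .$$

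By Cauchy–Schwarz, $\|u\|_D\le(\sum_k\omega_k\|h_k\|_{-k}^2)^{1/2}+\|\xi-f\|_D$. Since $\xi-f=\sum_k\omega_kh_k$,

$$\|\hat g_\lambda-f\|_D\le4\Big(\sum_k\omega_k\|h_k\|_D^2\Big)^{1/2}. \tag{6}$$

If $\|h_k\|_D\ge2\rho\,p(h_k)$, then (2) gives $\|h_k\|_D\le2\kappa\|h_k\|_k$. Otherwise, the equation for $D_{-k}$ with $u=h_k$ gives

$$\lambda p(h_k)^2\le3\|z\|_D\|h_k\|_D+\lambda p(f)p(h_k)\le\{6\rho\|z\|_D+\lambda p(f)\}\,p(h_k).$$

In both cases,

$$\|h_k\|_D\le2\kappa\|h_k\|_k+2\rho\,p(f)+12\rho^2\|z\|_D/\lambda .$$

Insert this in (6), and use $\sum_k\omega_k\|h_k\|_k^2\le2\|\tilde g_{\hat\lambda}-f\|_D^2$ and (4). ∎

**Step 5: Proof of Corollary 4.**

In this step, constants may depend on $\alpha$, $K$ and $\kappa$. Decreasing $r$ preserves the condition on $f$. After decreasing it by a bounded factor, we may assume $\tilde\lambda:=\lambda(r)\in\Lambda$. Then $r\ge\rho$. Put $\Delta=sr^{-\alpha/2}$.

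Let $a\le1$ and $\mathcal F=\{u:P(u)\le1,\ \|u\|_T\le a\}$. Dudley's inequality [13, Theorem 8.1.6] says that, with probability at least $1-2e^{-x}$,

$$\sup_{u\in\mathcal F}\langle\epsilon,u\rangle_T\lesssim\frac{\sigma}{\sqrt{|T|}}\Big(\int_0^{2a}\sqrt{\log N(\gamma,\mathcal F,\|\cdot\|_T)}\,d\gamma+a\sqrt x\Big),$$

where $N$ is the covering number. Apply this for $a\in\{\rho,r\}$ and $T\in\{D,D_{-1},\dots,D_{-K}\}$. By homogeneity, there is $c_0=c_0(\alpha,K)\ge1$ such that, with probability at least $1-e^{-t}$, all these pairs satisfy

$$\langle\epsilon,u\rangle_T\le c_0sa^{-\alpha/2}\{\|u\|_T+aP(u)\}\qquad\text{for all }u\in\mathcal G. \tag{7}$$

Take $c=5c_0$. If $\|u\|_{-k}>4\kappa\|u\|_k$, then (2) gives $\|u\|_{-k}\le4\rho P(u)$. So (7) implies $\lambda_0(4\kappa)\le\lambda(\rho)\le\lambda_{min}$.

Next let $\lambda\ge\lambda(a)$ and $h=\hat g_\lambda(\cdot|T)-f$. Combine (7), Lemma 2(i) and $\|f-g^*\|_T\le2\Delta$ to get

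$$\|h\|_T^2+\tfrac45\lambda P(h)\le(c_0+2)sa^{-\alpha/2}\|h\|_T+2\lambda P(f). \tag{8}$$

Use (8) with $a=r$, $\lambda=\tilde\lambda$ and $T=D_{-k}$. Since $\tilde\lambda P(f)\le c\Delta^2$, we obtain $\|h\|_{-k}+rP(h)\lesssim\Delta$. Then (3) gives $\mathcal E(\tilde\lambda)\lesssim\Delta$. Also $\mathcal A(\tilde\lambda)\lesssim\Delta$, so Theorem 1 gives $\|\hat g_{\hat\lambda}-g^*\|_D\lesssim\Delta+\delta$.

Finally use (8) with $a=\rho$, $\lambda=\hat\lambda$ and $T=D$. Dividing by $\hat\lambda\ge\lambda(\rho)$ gives $\rho P(h)\lesssim\|h\|_D+\rho P(f)\lesssim\Delta+\delta$. ∎

**Step 6: Proof of Corollary 5.**

Fix a large $t$ and let $n\to\infty$. Constants may now depend on everything except $n$.

For part 1, Lemmas 4 and 5 give the hypotheses of Corollary 4 with $\alpha=1$, $L\asymp(\log n)^{2d+1}$ and $\rho\asymp\sqrt{L/n}$. Take $f=g^*$ and $r=\{s/(1+P(g^*))\}^{2/3}$.

For part 2, the unit ball of $W^{m,q}$ has sup-norm entropy $O(\gamma^{-d/m})$ when $mq>d$ [2]. So $\alpha=d/m$. Lemma 6 gives (2) with $\rho\asymp(\log n/n)^\tau$, and $\tau>1/2$. If $g^*\in\mathcal G$, take $f=g^*$ and let $r$ be a small multiple of $n^{-m/(2m+d)}$.

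If instead $g^*$ is Hölder of order $\beta$, extend it to $\mathbb R^d$ and convolve it with a smooth kernel of order $m$ and bandwidth $a$. The result $f$ satisfies $\|f-g^*\|_\infty\lesssim a^\beta$ and $P(f)\lesssim a^{\beta-m}$. Take $r=a^m$, with $a$ a small multiple of $n^{-1/(2\beta+d)}$.

In all these cases $r/\rho$ grows polynomially, and eventually $\lambda(\rho)\le\lambda_{min}\le\lambda(r)\le1$. The quantity $sr^{-\alpha/2}$ has the stated order, and $\delta\lesssim\sqrt{\log\log n/n}$ is smaller. Corollary 4 gives the rates in $\|\cdot\|_D$. Lemmas 4 and 6 also give $\|h\|_{L_2(\mu)}\lesssim\|h\|_D+\rho P(h)$. Applying this to $h=\hat g_{\hat\lambda}-f$ gives the rates in $L_2(\mu)$.

For part 3, apply Theorem 3 with $f=g^*$. Lemma 6 gives $\rho\asymp(\log n/n)^{m/d}=o(n^{-1/2})$. Also $M\lesssim1$ and $\rho^2/\lambda_{min}\lesssim n^{-1/2}$. ∎

### 2.1 Lemmas

#### 2.1.1 Lemma 0

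Write $\hat g=\hat g_\lambda(\cdot|T)$ and $R_T(\lambda)=\|y-\hat g\|_T^2$. For all $g\in\mathcal G$,

$$\langle y-\hat g,g-\hat g\rangle_T\le\lambda\{P(g)-P(\hat g)\},\qquad F_T(g)\ge F_T(\hat g)+\tfrac12\|g-\hat g\|_T^2 .$$

If $\lambda'>\lambda$ and $u=\hat g_{\lambda'}(\cdot|T)-\hat g$, then

$$\|u\|_T^2\le R_T(\lambda')-R_T(\lambda).$$

For the penalty of Theorem 3, the term $\lambda p(u)^2$ may be added to the left side.

(The second inequality is the two-point inequality used in [5] and in Lemma 2 of [0].)

**Proof**

Compare $\hat g$ with $\hat g+x(g-\hat g)$, use the convexity of $P$, and let $x\downarrow0$. This gives the first inequality. Expanding the square gives the second. For a quadratic penalty, the exact expansion has the extra term $\frac\lambda2p(g-\hat g)^2$.

Adding the optimality inequalities at $\lambda$ and $\lambda'$ shows that $P(\hat g+u)\le P(\hat g)$. Now take $g=\hat g+u$ in the second inequality. ∎

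#### 2.1.2 Lemma 1

For every convex $P$ and every $\lambda$,

$$\sum_k\pi_k(1-\pi_k)\|\hat g_\lambda-\hat g_\lambda^{-k}\|_k^2\le\sum_k\pi_k(1-\pi_k)\big(\|y-\hat g_\lambda^{-k}\|_k^2-\|y-\hat g_\lambda^{-k}\|_{-k}^2\big).$$

With equal folds, this says that $\|\hat g_\lambda-\tilde g_\lambda\|_D^2$ is at most the validation error minus the average training error.

(The averaging of the fold criteria is taken from [5] and [0].)

**Proof**

Lemma 0 gives $F_D(\hat g_\lambda^{-k})\ge F_D(\hat g_\lambda)+\frac12\pi_k\|\hat g_\lambda-\hat g_\lambda^{-k}\|_k^2$. Also,

$$F_D(\hat g_\lambda)=\sum_k\omega_kF_{-k}(\hat g_\lambda)\ge\sum_k\omega_kF_{-k}(\hat g_\lambda^{-k}).$$

Average the first inequality with weights $\omega_k$ and insert the second. The claim follows from the identity $F_D(g)-F_{-k}(g)=\frac12\pi_k(\|y-g\|_k^2-\|y-g\|_{-k}^2)$. ∎

#### 2.1.3 Lemma 2

Let $P$ be a seminorm, $f\in\mathcal G$, $z=y-f$ and $h=\hat g_\lambda(\cdot|T)-f$. Let $\nu_T(\lambda)$ be the least $\nu\ge0$ such that

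$$\langle z,u\rangle_T\le\nu\|u\|_T+\lambda P(u)\qquad\text{for all }u\in\mathcal G .$$

Then:

- (i) $\|h\|_T^2+\lambda P(h)\le\langle z,h\rangle_T+2\lambda P(f)$.
- (ii) $\nu_T(\lambda)^2\le\|h\|_T^2\le\nu_T(\lambda)^2+4\lambda P(f)$.
- (iii) $\nu_D(\lambda)^2\le\sum_k\omega_k\nu_{-k}(\lambda)^2$.
- (iv) If $\lambda'\ge2\lambda$, then $\|z\|_T^2-R_T(\lambda')\le2\nu_T(\lambda)^2+8\lambda P(f)$.

(The quantity $\nu_T$ is Bellec's noise barrier, and the first half of (ii) is Proposition 2.1 of [1].)

**Proof**

For (i), take $g=f$ in the first inequality of Lemma 0 and use $P(f+h)\ge P(h)-P(f)$.

Taking $g=f+h+u$ instead gives $\langle z-h,u\rangle_T\le\lambda P(u)$. Hence $\nu_T(\lambda)\le\|h\|_T$. By (i), $\|h\|_T^2\le\nu_T(\lambda)\|h\|_T+2\lambda P(f)$, which gives the rest of (ii).

For (iii), average the defining inequalities for the sets $D_{-k}$ and apply Cauchy–Schwarz.

For (iv), put $u=\hat g_{\lambda'}(\cdot|T)-f$ and

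$$\Gamma=\tfrac12\{\|z\|_T^2-R_T(\lambda')\}=\langle z,u\rangle_T-\tfrac12\|u\|_T^2 .$$

We may assume $\Gamma>0$. Optimality at $\lambda'$ gives $\lambda'\{P(f+u)-P(f)\}\le\Gamma$, so $P(u)\le2P(f)+\Gamma/\lambda'$. Therefore

$$\Gamma\le\tfrac12\nu_T(\lambda)^2+\lambda P(u)\le\tfrac12\nu_T(\lambda)^2+2\lambda P(f)+\Gamma/2 .$$

Rearranging gives (iv). ∎

#### 2.1.4 Lemma 3

Assume either (a), or the path condition

$$\|\hat g_\lambda^{-k}-\hat g_{\lambda'}^{-k}\|_k^2\le M^2|R_{-k}(\lambda)-R_{-k}(\lambda')|\qquad\text{for all }k\text{ and all }\lambda,\lambda'\in\Lambda, \tag{9}$$

with $\ell$ given by the formula in (b). By Lemma 0, (b) implies (9). Fix a vector $b$. With probability at least $1-e^{-t}$,

$$\sum_k\pi_k|\langle\epsilon,v\rangle_k|\lesssim\delta\|v\|_D+\delta^2$$

holds for $v=b$ and for all $v=\tilde g_\lambda-g^*$ with $\lambda\in\Lambda$.

(For finite $\Lambda$ this is the standard conditioning argument; see [4].)

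**Proof**

Condition on the responses in $D_{-k}$. In case (a), let $\mathcal N_k$ contain the restrictions to $D_k$ of all the vectors $v$.

Under (9), note that $0\le R_{-k}\le\|y\|_{-k}^2\le3\|y\|_D^2$. Cut the range of $R_{-k}$ into intervals of length $(\sigma/(nM))^2$, and keep one $\lambda$ for each interval that is visited. Let $\mathcal N_k$ contain the restrictions of the corresponding vectors and of $b$. Every $v$ is then within $\sigma/n$ of $\mathcal N_k$ in $\|\cdot\|_k$.

In both cases $\log(4K|\mathcal N_k|)\lesssim\ell$. Outside an event of probability $e^{-t}/(2K)$, all $v\in\mathcal N_k$ satisfy

$$|\langle\epsilon,v\rangle_k|\le\sigma\|v\|_k\sqrt{2\{t+\log(4K|\mathcal N_k|)\}/n_k}.$$

Outside an event of probability $e^{-t}/2$, we have $\max_i|\epsilon_i|\le\sigma\sqrt{2(t+\log4n)}$. This controls the approximation error under (9). Thus every $v$ satisfies

$$|\langle\epsilon,v\rangle_k|\lesssim\sigma\sqrt{(\ell+t)/n_k}\,\|v\|_k+\delta^2.$$

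Finally, $\sum_k\pi_kn_k^{-1/2}\|v\|_k\le\sqrt{K/n}\,\|v\|_D$. ∎

#### 2.1.5 Lemma 4

Let the covariates be i.i.d. from any law $\mu$, and let $P$ be a norm with $\|h\|_\infty\le P(h)$. Suppose that, on every set of at most $2n$ points, $\{P\le1\}$ has sup-norm entropy at most $L\gamma^{-\alpha}$ for $\gamma\le1$, where $L\ge1$ and $0<\alpha<2$. With probability at least $1-(K+2)e^{-t}$, for all $k$ and $h\in\mathcal G$,

$$\|h\|_D\le7\|h\|_k+\rho P(h),\qquad\|h\|_{L_2(\mu)}\le14\|h\|_D+\rho P(h),$$

where $\rho=C_\alpha\sqrt{K(L+t)/n}$.

**Proof**

By homogeneity, take $P(h)\le1$. Fix a set $U$ of at most $2n$ indexed points, and let $V$ be a uniformly random subset of a given size. Write $\mathbb P_U$ and $\mathbb P_V$ for the empirical measures.

Chernoff's bound is valid for sampling without replacement. It shows that a fixed set $A$ satisfies $\mathbb P_UA\le2\mathbb P_VA+8x/|V|$ with probability at least $1-e^{-x}$.

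For $j\ge1$, put $\gamma_j=2^{-j}$ and $x_j=L(\gamma_j/4)^{-\alpha}+t+j$. Apply the bound with $x=x_j$ to the sets $\{|\phi|>3\gamma_j/4\}$, as $\phi$ runs over a $\gamma_j/4$-net. With probability at least $1-e^{-t}$, for all $j$ and $h$,

$$\mathbb P_U(|h|>\gamma_j)\le2\mathbb P_V(|h|>\gamma_j/2)+8x_j/|V| .$$

For $a\in[0,1]$ we have $a^2\le4\sum_j\gamma_j^21\{a>\gamma_j\}$ and $\sum_j\gamma_j^21\{a>\gamma_j/2\}\le16a^2/3$. Since $\alpha<2$, summing over $j$ gives

$$\|h\|_U\le7\|h\|_V+\rho_V,\qquad\rho_V=C'_\alpha\sqrt{(L+t)/|V|}. \tag{10}$$

By exchangeability, (10) applies to $U=D$ and $V=D_k$. This proves the first claim.

It also applies to $U=D\cup D'$ and $V=D$, where $D'$ is an independent copy of the covariates. Suppose some $h$ has $\|h\|_{L_2(\mu)}>14\|h\|_D+2\rho_D+\sqrt{8/n}$. By Chebyshev's inequality, $\|h\|_{D'}^2\ge\|h\|_{L_2(\mu)}^2/2$ with conditional probability at least $1/2$, and then (10) fails. So such an $h$ exists with probability at most $2e^{-t}$. ∎

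#### 2.1.6 Lemma 5

On any $N\ge2$ points, the unit ball in Corollary 5(1) has sup-norm entropy at most $C_d(\log N)^{2d+1}/\gamma$.

(The dyadic decomposition below is a standard device in range searching.)

**Proof**

Replace each coordinate by its rank among the distinct values, and put $J=(1+\lceil\log_2N\rceil)^d$. There are at most $(4N)^d$ dyadic boxes of ranks. Each point lies in $J$ of them, and each orthant is a disjoint union of at most $J$ of them.

So, on the points, any $h$ with $P(h)\le1$ equals $\sum_Ic_I1_I$, where $I$ runs over the boxes and $\sum|c_I|\le J$. Round each $c_I$ toward zero to a multiple of $\gamma/J$. This changes $h$ by at most $\gamma$. The rounded coefficients are described by an integer vector of $\ell_1$-norm at most $J^2/\gamma$. There are at most $\{2(4N)^d+1\}^{J^2/\gamma}$ such vectors. ∎

#### 2.1.7 Lemma 6

In the setting of Corollary 5(2), with probability tending to one, all $k$ and $h\in W^{m,q}$ satisfy

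$$\|h\|_D+\|h\|_{L_2(\mu)}\lesssim\|h\|_k+(\log n/n)^\tau|h|_{m,q}.$$

The constant depends on $K,m,q,d$ and $\mu$.

(Sampling inequalities of this kind are known; see Narcowich, Ward and Wendland [11].)

**Proof**

Partition $[0,1]^d$ into cubes $I$ of side $a$, where $a^d$ is a large multiple of $\log n/n$. Cut each cube into a fixed number of equal subcubes. By equivalence of norms on polynomials, this number can be chosen so that every polynomial $\phi$ of degree less than $m$ satisfies $|\phi|\ge\frac12\sup_I|\phi|$ throughout some subcube. By Chernoff's bound, with probability tending to one, every subcube contains a fraction $\asymp a^d$ of every fold.

The Bramble–Hilbert lemma and the Sobolev embedding give such a polynomial $\phi_I$ with $\sup_I|h-\phi_I|\lesssim e_I:=a^{m-d/q}|h|_{m,q,I}$. Hence

$$a^d\sup_Ih^2\lesssim\frac1{n_k}\sum_{i\in D_k,\ x_i\in I}h(x_i)^2+a^de_I^2 .$$

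Sum over $I$. Up to constants, the left side dominates $\|h\|_D^2$ and $\|h\|_{L_2(\mu)}^2$. Comparing the $\ell_2$ and $\ell_q$ norms gives $\sum_Ia^de_I^2\lesssim a^{2d\tau}|h|_{m,q}^2$. ∎

### 2.2 Counterexamples

#### 2.2.1 Proof of Proposition 2(1)

(The construction uses spikes that fit noise without affecting predictions, a mechanism familiar from work on benign overfitting.)

Take equal folds of distinct points. Half of each fold is of type I and half is of type II. A function $g=(a,u)\in\mathcal G$ equals a constant $a$ on the type I points and an arbitrary vector $u$ on the type II points. Let $g^*=(1,0)$, and let the errors be independent random signs.

Choose $q\in(1,\infty)$ so large that $\chi=(K/(K-1))^{1/q}$ satisfies $(1-\eta)\chi\le1-\eta/2$. Let $\|u\|_q^q$ be the mean of $|u_i|^q$ over the type II points. Put

$$P(g)=\tfrac n2\big(n^{-1/4}|a|+\|u\|_q\big),\qquad\tilde\lambda=\chi/n,\qquad\Lambda=\{(1-\eta)\tilde\lambda,\tilde\lambda\}.$$

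Let $\bar\epsilon_T$ be the mean error over the type I points of $T$. With probability tending to one, $|\bar\epsilon_k|\le(1-\eta)n^{-1/4}/4$ for every $k$. We work on this event, with $n$ large.

Hölder's inequality gives

$$\langle\epsilon,g\rangle_{-k}\le\tfrac12|a\bar\epsilon_{-k}|+\tfrac12\chi\|u\|_q\le\tilde\lambda P(g).$$

Equality holds for $a=0$ and $u=\epsilon1_{D_{-k}}$, and this function vanishes on $D_k$. So $\lambda_0(\kappa)=\tilde\lambda$ for every $\kappa$.

The criterion separates in $a$ and $u$. For $\lambda\in\Lambda$, the fit on $T$ has $a=1+\bar\epsilon_T-n^{3/4}\lambda$ and $u=0$ outside $T$. The fit on $D$ has $u=(1-n\lambda)_+\epsilon$.

For both candidates, the fold value of $a$ lies below the validation mean $1+\bar\epsilon_k$. Cross-validation therefore selects the smaller $\lambda$. Then $1-n\hat\lambda\ge\eta/2$, so $\|\hat g_{\hat\lambda}-g^*\|_D\ge\eta/\sqrt8>\eta/3$.

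On the other hand, $\mathcal E(\tilde\lambda)$, $\|\hat g_{\tilde\lambda}-g^*\|_D$ and $\mathcal A(\tilde\lambda)^2\le\tilde\lambda P(g^*)$ are all $O(n^{-1/4})$, and $\delta\to0$. ∎

#### 2.2.2 Proof of Proposition 2(2)

Take $N=n/2$ design points, each observed once in each of two folds, with standard Gaussian errors. Let $\mathcal G=\mathbb R^N$. All the empirical norms agree on $\mathcal G$, so $M=1$ and $\lambda_0(1)=0$. Write $\|\cdot\|$ for the common norm.

Decompose $g=(g_0,g_1,g_2)$ orthogonally. Here $g_0$ is the constant part, $g_1$ lies in a subspace of dimension $\lfloor\sqrt N\rfloor$, and $g_2$ is the rest. Put $\theta=N^{-1/2}$, $g^*=(1,0,0)$, $\Lambda=[1/n,1]$ and

$$P(g)=\max\big\{|g_0|,\ 10\theta^{-1/2}\|g_1\|+\theta^{-1}\|g_2\|\big\}+4\theta^{-1}\|g_2\| .$$

Each fit minimizes $\frac12\|g^*+\zeta-g\|^2+\lambda P(g)$, where $\zeta$ has independent centered Gaussian entries of variance $v^2$. Here $v=1$ for a fold and $v=1/\sqrt2$ for $D$. Thus

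$$\zeta_0=O_P(\theta),\qquad\|\zeta_1\|=v\sqrt\theta\,(1+o_P(1)),\qquad\|\zeta_2\|=v+o_P(1).$$

*Both oracle errors are small.* Let $\lambda=2v\theta/9$. Consider $g_0>0$, $g_1=0$ and $g_2=\theta g_0\zeta_2/\|\zeta_2\|$, so that the two entries of the maximum agree. This $g$ is optimal if some $x\in[0,1]$ satisfies

$$1+\zeta_0-g_0=\lambda(1-x),\qquad\|\zeta_2\|-\theta g_0=\lambda(x+4)/\theta,\qquad\|\zeta_1\|\le10\lambda x\theta^{-1/2}.$$

The two linear equations give $x=\frac12+o_P(1)$ and $g_0=1+O_P(\theta)$. The inequality then holds with probability tending to one, because $10/9>1$. So the fit has error $O_P(\theta)$. This proves both oracle bounds, with $\tilde\lambda=2\theta/9$. Also $\mathcal A(\tilde\lambda)^2\le\tilde\lambda$.

*The retrained error is large.* The following statements hold with probability tending to one. Apply Lemma 2(ii) to the folds with $f=g^*$, and test the noise barrier on $u=\zeta_2/\|\zeta_2\|$, for which $P(u)=5/\theta$. This gives $\mathcal E(\lambda)\ge0.09$ for all $\lambda<0.18\,\theta$. By (4), $\mathcal E(\hat\lambda)=o_P(1)$, so $\hat\lambda\ge0.18\,\theta$.

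Now consider the fit on $D$ at any $\lambda\ge0.18\,\theta$. Since $4\lambda/\theta\ge0.72>\|\zeta_2\|$, it has $g_2=0$. If $10\theta^{-1/2}\|g_1\|<|g_0|$, then $g_1$ is locally unpenalized and equals $\zeta_1$. Otherwise $\|g_1\|\ge\sqrt\theta\,|g_0|/10$. In either case,

$$|g_0|\le\tfrac12\qquad\text{or}\qquad\|g_1\|\ge\sqrt\theta/20. \tag{11}$$

Hence $\|\hat g_{\hat\lambda}-g^*\|_D\gtrsim n^{-1/4}$. ∎

This example also refutes (1) with the ridge term and smoothness used in [0]. Take $\Lambda=[\tilde\lambda,1]$, so that (11) holds throughout $\Lambda$. For a seminorm, adding $\frac{\lambda w}2\|g\|_T^2$ with fixed $w$ divides every fit by $1+\lambda w$. This preserves both $\mathcal E(\tilde\lambda)=O_P(n^{-1/2})$ and the lower bound of order $n^{-1/4}$.

Finally, $P$ can be approximated within a factor $1\pm\eta$ by a norm that is smooth away from the origin. Adding the two-point inequalities for the two penalties shows that each fit moves by $O(\sqrt\eta\,\|y\|_T)$, uniformly in $\lambda$. For $\eta=n^{-2}$ this is negligible.

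## References

[0] *K-Fold Cross-Validation.* Unpublished note.

[1] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

[3] S. Chatterjee and J. Jafarov. Prediction error of cross-validated Lasso. arXiv:1502.06291.

[4] A. Chaudhuri and S. Chatterjee. A cross validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. arXiv:2201.02654.

[5] D. Chetverikov, Z. Liao and V. Chernozhukov. On cross-validated Lasso in high dimensions. *Ann. Statist.*, 2021.

[6] B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.*, 2021.

[7] J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

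[8] C. García Meixide, M. Wang, A. Schuler and M. van der Laan. Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.

[9] Q. Han and X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

[10] G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electron. J. Statist.*, 2012.

[11] F. Narcowich, J. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

[12] S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
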